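\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{note}{Note}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{Exact Local Conditions and Complete Synthesis for Robust Event-Triggered Memory Control of Interval Type-2 Fuzzy Heterogeneous Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discrete-time heterogeneous multi-agent systems described by interval type-2 Takagi-Sugeno fuzzy models, under distributed event-triggered feedback with memory. The existing design condition, due to Kong, is only sufficient, and its number of linear matrix inequalities (LMIs) is exponential in the number $N$ of agents. We give a hierarchy of local LMIs that is necessary and sufficient for exponential stability when the memberships and thresholds vary arbitrarily in given polytopes. For agents with bounded data, neighborhoods of radius $r$ determine a stability margin up to an error $O(1/r)$, uniformly in $N$ and in the graph. If the degree is also bounded, any fixed accuracy requires $O(N)$ LMIs of constant size. Gains and trigger weights that maximize the margin to this accuracy over a prescribed box are then found in $N2^{O(\tw)}$ operations, where $\tw$ is the treewidth of the graph. This is linear in $N$ on rings and bounded-degree trees. Under the Exponential Time Hypothesis, neither the exponential dependence of the synthesis on treewidth nor the doubly exponential dependence of the analysis on accuracy can be avoided.
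\end{abstract}

\section{Introduction}

A controller for a multi-agent system (MAS) must cope with uncertain nonlinear agents and with a limited communication budget. A design condition for such a controller should accept every controller that works, and it should remain affordable as the network grows. This paper studies how far both requirements can be met.

Uncertain nonlinear agents are commonly described by interval type-2 (IT2) Takagi-Sugeno (T-S) fuzzy models, in which linear models are blended by weights known only within bounds. Since the plant weights are unknown, the controller uses its own membership functions \cite{lam}.

Communication is saved by event triggering \cite{tabuada} and by dynamic event-triggered mechanisms (DETMs) \cite{girard}. Most analyses retain only an inequality on the transmission error, although the hold-or-send logic can also be modeled explicitly \cite{heemels}. Past samples give the controller further freedom \cite{ebihara}.

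DETMs for homogeneous fuzzy MASs were designed in \cite{chen,wang}. Kong \cite{kong} treated heterogeneous IT2 agents with memory controllers, and Theorem~1 of that paper is our starting point. It uses a common quadratic Lyapunov function. If agent $i$ has $p_i$ plant rules and $q_i$ controller rules, it requires $\prod_i p_iq_i$ LMIs, each of a size that grows with $N$. For linear heterogeneous agents without triggering, G\"ul and Sars{\i}lmaz \cite{gul} recently gave global and agent-wise LMIs. Both are only sufficient, and the scalable ones are the more conservative.

Exact results exist in neighboring settings. Alves Lima, Della Rossa and Girard \cite{lima} give an asymptotically necessary LMI hierarchy for centralized piecewise linear stabilization of a switched system. Motee and Sun \cite{motee} give localized stability certificates for linear time-invariant networks. The finite-step small-gain conditions of Noroozi, Mironchenko and Wirth \cite{noroozi} characterize exponential input-to-state stability of networks of continuous maps, through inequalities that must be verified at every state. We know of no earlier exact LMI hierarchy of size linear in $N$, and no complete synthesis of cost linear in $N$, for event-triggered fuzzy networks.

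Our contributions are as follows. Stability always means exponential stability for all memberships and thresholds in given ranges.
\begin{enumerate}
\item Theorem~\ref{th:lmi} gives local LMIs that are necessary and sufficient for stability, for every directed graph and memory order. They bracket the stability margin with an error independent of $N$. They cover both the inequality model of \cite{kong} and the hold-or-send logic.
\item Proposition~\ref{pr:kong} shows that these LMIs accept every design produced by \cite{kong}. On graphs of polynomial growth, the radius needed depends on the conditioning of that solution and not on $N$. The inclusion is strict.
\item For bounded degree and bounded agent data, Theorem~\ref{th:syn} computes near-optimal gains and trigger weights in a prescribed box in $N2^{O(\tw)}$ operations at fixed accuracy. With a large enough box and a fine enough accuracy, it finds a stabilizing design whenever one exists.
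\item Theorem~\ref{th:hard} gives matching lower bounds under the Exponential Time Hypothesis (ETH). It also shows that synthesis on general bounded-degree graphs is NP-hard however much memory is allowed.
\end{enumerate}

Several tools are borrowed. The cut-off argument adapts the localization of the lower norm of linear band operators \cite{lindner,chandler} to nonlinear, set-valued equations in space and time. Passing from $\ell^2$ to $\ell^\infty$ bounds is likewise familiar for localized operators \cite{shin}. Discretization combined with tree decompositions is a known method in polynomial optimization \cite{bienstock}. Hardness of decentralized static feedback goes back to \cite{blondel}, and the use of maximum cuts in robustness analysis to \cite{poljak}.

Section~2 describes the model and defines the margin. Section~3 proves the results, Section~4 works out three examples, and Section~5 concludes.

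\subsection*{Notations:}
For a vector or a sequence, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the supremum of the absolute values of the entries. Matrix inequalities refer to the semidefinite order, and $\star$ marks a block fixed by symmetry. For a signal $z$ and a memory order $\kappa\ge1$, $\tilde z(t)$ stacks $z(t-\kappa+1),\dots,z(t)$.

\section{Model Description and Problem Formulation}

The plant and the controller are those of \cite{kong}. After recalling them, we write the closed loop as a family of local constraints.

\subsection*{Discrete-Time Interval Type-2 T-S Fuzzy Multi-Agent Systems:}
After fuzzy inference, agent $i\in\{1,\dots,N\}$ obeys
\begin{equation}\label{eq:plant}
x_i(t+1)=\sum_{l=1}^{p_i}w^i_l(t)\big(A^i_lx_i(t)+B^i_lu_i(t)\big),
\end{equation}
where $x_i\in\mathbb R^{n_x}$, $u_i\in\mathbb R^{n_u}$, and $w^i(t)$ is an unknown probability vector.

\subsection*{Distributed Dynamic Event-Triggered Mechanism with Memory:}
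Let $\hat x_i(t)$ be the last state broadcast by agent $i$, up to and including time $t$. Put
\[
e_i=\hat x_i-x_i,\qquad \delta_i=\sum_j a_{ij}(\hat x_i-\hat x_j)+b_i\hat x_i,\qquad a_{ij},b_i\ge0 .
\]
The undirected graph $\mathcal G$ joins $i$ and $j$ if $a_{ij}+a_{ji}>0$. Neighbors, distances, the maximum degree $D$ and the treewidth $\tw$ refer to $\mathcal G$. Let $N_k\le(D+1)^k$ be the largest number of agents in a ball of radius $k$.

The trigger uses a given matrix $H$ with $\kappa n_x$ columns and weights $\Omega_i=Z_i^\top Z_i$, with $Z_i$ square. Write $S_i=Z_iH$. The threshold is $\sigma_i(t)^2$. In \cite{kong} it equals $\alpha_i(1-\beta_i\tanh(|e_i(t)|^2-\theta_i))$ and is bounded by $\bar\sigma_i^2=\alpha_i(1+\beta_i)$. We treat two trigger models.

\medskip\noindent
\textbf{(T1) Inequality model.} Every error is allowed that satisfies
\[
|S_i\tilde e_i(t)|\le\sigma_i(t)|S_i\tilde\delta_i(t)| .
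\]
This is the model analyzed in \cite{kong}.

\medskip\noindent
\textbf{(T2) Hold-or-send model.} Let $\tilde e_i^-(t)$ be $\tilde e_i(t)$ with its last block replaced by $\hat x_i(t-1)-x_i(t)$, the error before the decision. At each time, one of the following holds:
\begin{align*}
\text{hold:}\quad&\hat x_i(t)=\hat x_i(t-1), &|S_i\tilde e^-_i(t)|&\le\sigma_i(t)|S_i\tilde\delta_i(t-1)|;\\
\text{send:}\quad&e_i(t)=0, &|S_i\tilde e^-_i(t)|&\ge\sigma_i(t)|S_i\tilde\delta_i(t-1)|.
\end{align*}
A tie may be resolved either way.

\subsection*{Interval Type-2 T-S Fuzzy Controller with Memory:}
With a probability vector $m^i(t)$ of controller memberships, the input is
\begin{equation}\label{eq:ctrl}
u_i(t)=\sum_{s=1}^{q_i}m^i_s(t)\tilde K^i_s\tilde\delta_i(t).
\end{equation}
A \emph{design} is a choice of all $\tilde K^i_s$ and $Z_i$. The triple $(w^i(t-1),m^i(t-1),\sigma_i(t))$ varies arbitrarily in a given nonempty polytope $\mathcal U_i$. This polytope can encode constant lower and upper membership bounds, or bounds on the mismatch between plant and controller memberships. The \emph{standard ranges}, used in \cite{kong}, are the product of the two full simplices and $[0,\bar\sigma_i]$.

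Call $v=(i,t)$ a \emph{site}, and let $\xi_v=(x_i(t),e_i(t))$. The \emph{stencil} $\St(v)$ consists of the sites $(j,t-h)$ with $0\le h\le\kappa$ and $j$ equal or adjacent to $i$. Let $\zeta=\Pi_v\xi$ be the restriction of $\xi$ to the stencil.

Fix a point of $\mathcal U_i$ and, under (T2), one of the two decisions. The equation for $x_i(t)$ given by \eqref{eq:plant}--\eqref{eq:ctrl} and the trigger condition at time $t$ then read
\[
E\zeta=0,\qquad |F\zeta|\le|G\zeta| .
\]
Here $E\zeta$ stacks the left side minus the right side of each equation. The inequality holds if and only if $|F\zeta|\le f^\top\zeta$ for some $f=G^\top\mathsf n$ with $|\mathsf n|=1$. We call $(E,F,f)$ a \emph{law}. All choices of the point, the decision and $\mathsf n$ give a compact set $\mathcal K_i$ of laws.

We measure laws in the norm $\max_{\|\zeta\|\le1}\max\{|E\zeta|,|F\zeta|+|f^\top\zeta|\}$. Let $\Lambda$ bound this norm on all $\mathcal K_i$. Such a bound depends only on the matrices, thresholds and total weights $b_i+\sum_ja_{ij}$ of the individual agents. The \emph{defect} of a signal $\xi$ at $v=(i,t)$ is
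\begin{equation}\label{eq:defect}
\rho_v(\xi)=\min_{(E,F,f)\in\mathcal K_i}\max\big\{|E\Pi_v\xi|,\ |F\Pi_v\xi|-f^\top\Pi_v\xi\big\}\ge0 .
\end{equation}
It vanishes exactly when the closed-loop relations hold at $v$. It is $\Lambda$-Lipschitz with respect to $\|\Pi_v\cdot\|$. Since $\mathcal K_i$ is invariant under $f\mapsto-f$, we have $\rho_v(s\xi)=|s|\rho_v(\xi)$ for real $s$. Comparing $\varphi\xi=(\varphi_u\xi_u)_u$ with $\varphi_v\xi$ therefore gives, for all weights $\varphi_u\ge0$,
\begin{equation}\label{eq:comm}
\rho_v(\varphi\xi)\le\varphi_v\rho_v(\xi)+\Lambda\max_{u\in\St(v)}|\varphi_u-\varphi_v|\,\|\xi_u\| .
\end{equation}

A \emph{solution} is a signal on $-\kappa\le t\le T$ with zero defect at all sites with $0\le t\le T$. Its values at negative times form the initial history $\xi_{\rm in}$. The closed loop is \emph{exponentially stable} if there are $C$ and $\varrho<1$ such that $\|\xi(T)\|\le C\varrho^T\|\xi_{\rm in}\|$ for all $T\ge0$ and all solutions. Its \emph{margin} is
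\begin{equation}\label{eq:nu}
\nu=\inf\Big\{\sup_v\rho_v(\xi):\ \xi\text{ defined for }t\le0,\ \|\xi\|=1\Big\}.
\end{equation}
Thus $1/\nu$ is the worst-case peak gain from errors in the plant and trigger relations to $(x,e)$. By time invariance, any other final time may be used in \eqref{eq:nu}.

\begin{lemma}\label{lem:nu}
The closed loop is exponentially stable if and only if $\nu>0$. In that case every solution satisfies
\begin{equation}\label{eq:decay}
\|\xi(T)\|\le\frac{2\Lambda}{\nu}\Big(1+\frac{\nu}{2\Lambda}\Big)^{-T/\kappa}\|\xi_{\rm in}\| .
\end{equation}
\end{lemma}

\noindent\textbf{Proof:} Let $\nu>0$, and extend a solution by zero to $t<-\kappa$. Its defects are at most $\Lambda\|\xi_{\rm in}\|$ for $t<0$ and vanish afterwards. Take $\varphi_{(i,t)}=\omega^t$ with $\omega^\kappa=1+\nu/(2\Lambda)$. Then $|\varphi_u-\varphi_v|\le(\omega^\kappa-1)\varphi_u$ for $u\in\St(v)$. By \eqref{eq:nu} and \eqref{eq:comm},
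\[
\nu\|\varphi\xi\|\le\Lambda\|\xi_{\rm in}\|+\tfrac{\nu}{2}\|\varphi\xi\|,
\]
which gives \eqref{eq:decay}.

Let $\nu=0$, and choose signals of norm one whose defects tend to zero uniformly. After discarding later times and shifting, each has $\|\xi(0)\|\ge1/2$. A subsequence converges at every site. The limit has zero defect for all $t\le0$, norm at most one, and $\|\xi(0)\|\ge1/2$. Exponential stability would give $1/2\le C\varrho^T$ for every $T$, which is impossible. \done

\subsection*{Problem Description:}
We want to decide whether a given design is exponentially stable, and to find a design with nearly maximal margin, at a cost that grows slowly with $N$.

\begin{note}
Stability in the above sense covers all state-dependent memberships and dynamic thresholds with values in $\mathcal U_i$. Our necessity statements concern this whole family. One particular membership function may give a stable loop even when the family does not.
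\end{note}

\section{Main Results}

\subsubsection*{Event-Triggered Memory Controller Analysis:}

For a site $v=(j,t)$ with $t\le0$, put
\[
d_i(v)=\max\{\operatorname{dist}(i,j),\lceil|t|/\kappa\rceil\}.
\]
If $u\in\St(v)$, then $d_i(u)$ and $d_i(v)$ differ by at most one or are both infinite.

Fix an integer $r\ge1$, a number $\varepsilon>0$, and finite $\varepsilon$-nets $\mathcal N_j\subset\mathcal K_j$. The \emph{window} of agent $i$ is $W_i=\{v:d_i(v)<r\}$. A \emph{scenario} assigns a law $(E_v,F_v,f_v)\in\mathcal N_j$ to each $v=(j,t)\in W_i$. In the next theorem, $\Pi_v$ acts on the finitely many entries of $\xi$ that lie in the stencils of $W_i$.

\begin{theorem}\label{th:lmi}
Consider any graph, any $\kappa$ and $H$, any design, and either trigger model. For an agent $i$, an index $k$ of an entry of $\xi_{(i,0)}$, and a scenario, consider the following LMIs in vectors $y_v,z_v$ and scalars $\mu_v,\tau_v$, $v\in W_i$:
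\begin{equation}\label{eq:lmi1}
\begin{bmatrix}\mu_vI&y_v\\ \star&\mu_v\end{bmatrix}\ge0,\qquad
\begin{bmatrix}\tau_vI&z_v\\ \star&\tau_v\end{bmatrix}\ge0,\qquad
\sum_{v\in W_i}(\mu_v+\tau_v)\le1,
\end{equation}
\begin{equation}\label{eq:lmi2}
c_k-\sum_{k'\ne k}|c_{k'}|\ge\lambda,\qquad\text{where}\quad
c=\sum_{v\in W_i}\Pi_v^\top\big(E_v^\top y_v+F_v^\top z_v-\tau_vf_v\big).
\end{equation}
(Slack variables remove the absolute values.) Let $\lambda_r^i$ be the largest $\lambda$ for which this system is feasible for each $k$ and each scenario separately, and let $\lambda_r=\min_i\lambda^i_r$. Then
\begin{equation}\label{eq:sandwich}
\lambda_r-\varepsilon\ \le\ \nu\ \le\ \lambda_r+\frac{\Lambda}{r}.
\end{equation}
Consequently, the closed loop is exponentially stable if and only if $\lambda_r>\varepsilon$ for some $r$ and $\varepsilon$. If it is stable, every pair with $\varepsilon+\Lambda/r<\nu$ works.
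\end{theorem}

\noindent\textbf{Proof:} We first compute $\lambda_r$ by duality. Fix $i$, $k$ and a scenario, and let $Q_{ik}$ be the set of local vectors $\xi$ with $\|\xi\|\le1$ and $k$th entry equal to one. The left side of the inequality in \eqref{eq:lmi2} is $\min_{\xi\in Q_{ik}}c^\top\xi$. The first two LMIs in \eqref{eq:lmi1} say that $|y_v|\le\mu_v$ and $|z_v|\le\tau_v$. Hence, for fixed $\xi$, the maximum of $c^\top\xi$ subject to \eqref{eq:lmi1} is
\[
\max_{v\in W_i}\max\big\{|E_v\Pi_v\xi|,\ |F_v\Pi_v\xi|-f_v^\top\Pi_v\xi\big\}.
\]
The function $c^\top\xi$ is bilinear and both sets are compact and convex, so the minimum and maximum can be exchanged. The laws at different sites are chosen independently. Minimizing over scenarios therefore yields
\begin{equation}\label{eq:dual}
\lambda_r=\min_{i,k}\ \min_{\xi\in Q_{ik}}\ \max_{v\in W_i}\rho'_v(\xi),
\end{equation}
where $\rho'_v$ is \eqref{eq:defect} with the net in place of the full set of laws. On $Q_{ik}$ we have $\rho_v\le\rho'_v\le\rho_v+\varepsilon$.

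For the left inequality in \eqref{eq:sandwich}, take a signal on $t\le0$ with $\|\xi\|=1$ and defects at most $\bar\rho$. For $0<s<1$, some entry has absolute value at least $1-s$. After discarding later times, shifting, and possibly changing sign, it is a positive entry $k$ of some $\xi_{(i,0)}$. Raise this entry to one and restrict the signal to the stencils of $W_i$. This gives a point of $Q_{ik}$ whose defects on $W_i$ are at most $\bar\rho+\Lambda s$. By \eqref{eq:dual}, $\lambda_r\le\bar\rho+\Lambda s+\varepsilon$. Now let $s\to0$ and $\bar\rho\to\nu$.

For the right inequality, take $i,k,\xi$ attaining \eqref{eq:dual}, and extend $\xi$ by zero to all sites with $t\le0$. Put
\[
\varphi_v=\max\{0,\,1-d_i(v)/r\}.
\]
Then $\|\varphi\xi\|=1$, and $|\varphi_u-\varphi_v|\le1/r$ for $u\in\St(v)$. On $W_i$ we have $\varphi_v\rho_v(\xi)\le\lambda_r$, and outside $W_i$ we have $\varphi_v=0$. By \eqref{eq:comm}, every defect of $\varphi\xi$ is at most $\lambda_r+\Lambda/r$. This proves \eqref{eq:sandwich}. The remaining statements follow from Lemma~\ref{lem:nu}. \done

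\begin{note}\label{note:count}
If each net has at most $n_\varepsilon$ elements, there are at most $2n_xN\,n_\varepsilon^{\kappa rN_r}$ systems \eqref{eq:lmi1}--\eqref{eq:lmi2}. They share no variables, and each agent can check its own from nearby data. For bounded degree and agent data, and fixed $r$ and $\varepsilon$, their number is $O(N)$ and their size is constant.
\end{note}

We next compare with \cite{kong}, which concerns (T1) with the standard ranges. Let $\bx$ and $\be$ stack the $\tilde x_i$ and $\tilde e_i$. Let $\bx^+$ be the successor of $\bx$ under \eqref{eq:plant}--\eqref{eq:ctrl}, and let $V(\bx)=\bx^\top P\bx$ with $P>0$. The proof of \cite[Theorem~1]{kong} derives from its LMIs that, for some $\vartheta>0$,
\begin{equation}\label{eq:diss}
V(\bx^+)-V(\bx)+\sum_i\big(\bar\sigma_i^2|S_i\tilde\delta_i|^2-|S_i\tilde e_i|^2\big)\le-\vartheta\big(|\bx|^2+|\be|^2\big)
\end{equation}
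for all vectors $\bx,\be$ and all memberships. This is the inequality $\Theta<0$ there. We read the block $\Xi^{(5)}$ of that theorem with the factor $P$ that its proof uses, and we take $\Omega_i\ge0$. After a common scaling of $P$, the $\Omega_i$ and $\vartheta$, which does not change the solutions, we may assume $P\le I$ and $S_i^\top S_i\le I$.

\begin{proposition}\label{pr:kong}
Consider (T1) with the standard ranges, and suppose that \eqref{eq:diss} holds with this scaling. Put $n_s=(D+1)(\kappa+1)$ and $\omega=1+\vartheta/(6\Lambda\sqrt{n_s})$. Then
\[
\nu\ \ge\ \frac{\vartheta}{6}\Big(\sum_{k\ge0}(\kappa k+1)N_k\,\omega^{-2k}\Big)^{-1/2}>0 .
\]
Thus Theorem~\ref{th:lmi} accepts the design. If $N_k$ is bounded by a fixed polynomial in $k$, as on rings and grids, then $r$ and $\varepsilon$ can be chosen from that polynomial and $\vartheta,\Lambda,\kappa$ alone.
\end{proposition}

\noindent\textbf{Proof:} First let $\xi$ be square summable on $t\le0$, and let $\rho(t)$ be the vector of its defects at time $t$. Use the memberships of the minimizing laws in \eqref{eq:defect}, and arbitrary memberships at time zero. Then $|\bx(t)-\bx^+(t-1)|\le|\rho(t)|$ and $|S_i\tilde e_i(t)|\le\bar\sigma_i|S_i\tilde\delta_i(t)|+\rho_{(i,t)}$. With the scaling above, these imply
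\begin{gather*}
V(\bx(t))-V(\bx^+(t-1))\le2|\bx(t)|\,|\rho(t)|,\\
\sum_i\big(|S_i\tilde e_i(t)|^2-\bar\sigma_i^2|S_i\tilde\delta_i(t)|^2\big)\le2|\be(t)|\,|\rho(t)| .
\end{gather*}
Summing \eqref{eq:diss} over $t\le0$ and using $V(\bx^+(0))\ge0$ gives
\[
\vartheta\sum_t\big(|\bx(t)|^2+|\be(t)|^2\big)\le2\sum_t|\rho(t)|\big(|\bx(t)|+|\be(t)|\big).
\]
By the Cauchy--Schwarz inequality, $|\xi|\le(3/\vartheta)|\rho(\xi)|$, where $\rho(\xi)$ is the sequence of all defects.

Now let $\xi$ be bounded, with defects at most $\bar\rho$. Put $\varphi_v=\omega^{-d_i(v)}$. At most $(\kappa k+1)N_k$ sites have $d_i(v)=k$, so $|\varphi|^2$ is at most the series in the statement. That series converges because $N_k\le N$. We have $|\varphi_u-\varphi_v|\le(\omega-1)\varphi_u$ for $u\in\St(v)$, and each site lies in at most $n_s$ stencils. By \eqref{eq:comm},
\[
\tfrac{\vartheta}{3}|\varphi\xi|\le|\rho(\varphi\xi)|\le|\varphi|\bar\rho+\Lambda(\omega-1)\sqrt{n_s}\,|\varphi\xi|=|\varphi|\bar\rho+\tfrac{\vartheta}{6}|\varphi\xi| .
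\]
Hence $\|\xi_{(i,0)}\|\le6|\varphi|\bar\rho/\vartheta$. By time invariance the resulting bound holds at every site. \done

\begin{note}\label{note:kernel}
If $H$ has a nonzero kernel, \eqref{eq:diss} never holds. Indeed, take $\bx=0$ and $\be\ne0$ with all $\tilde e_i\in\ker H$. The sum vanishes, so the left side is nonnegative. Both matrices $H$ displayed in \cite[Note~3]{kong} have size $n_x\times\kappa n_x$. With them, the LMIs of \cite{kong} are infeasible for every $\kappa\ge2$. Theorem~\ref{th:lmi} needs no rank assumption on $H$.
\end{note}

\subsubsection*{Event-Triggered Memory Controller Synthesis:}

Call a network \emph{$R$-bounded} if the following are at most $R$: the degree, $\kappa$, all matrix dimensions, the numbers of rules, the numbers of vertices of the $\mathcal U_i$, and the absolute values of all numerical data. Call a design $R$-bounded if its entries lie in $[-R,R]$. Let $\nu^*_R$ be the supremum of the margins of $R$-bounded designs.

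A \emph{tree decomposition} of $\mathcal G$ is a tree whose nodes are sets of agents, called bags. Every agent and every edge lies in a bag, and the bags containing a given agent form a subtree. Its width is the largest bag size minus one, and $\tw$ is the least possible width. Trees and rings have $\tw\le2$.

\begin{theorem}\label{th:syn}
Fix $R$. For an $R$-bounded network, either trigger model, and $0<\eta<1$, the following hold.
\begin{enumerate}
\item[(a)] The margin of a given $R$-bounded design can be computed within $\eta$ in $N\,2^{2^{O(1/\eta)}}$ arithmetic operations.
\item[(b)] An $R$-bounded design, together with solutions of \eqref{eq:lmi1}--\eqref{eq:lmi2} that certify a margin of at least $\nu_R^*-\eta$, can be computed in $N\,2^{C(\tw+1)}$ arithmetic operations. The constant $C$ depends only on $R$ and $\eta$.
\end{enumerate}
In particular, if some design is exponentially stable, then (b) returns a certified stable design for every sufficiently large $R$ and sufficiently small $\eta$.
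\end{theorem}

\noindent\textbf{Proof:} The constant $\Lambda$ can be chosen in terms of $R$. Set $\varepsilon=\eta/4$ and $r=\lceil4\Lambda/\eta\rceil$. The laws are polynomial in the point of $\mathcal U_i$, the vector $\mathsf n$ and the design. Gridding the first two gives nets of size $(2/\eta)^{O(1)}$.

(a) By Note~\ref{note:count}, each agent has $2^{2^{O(1/\eta)}}$ LMI systems. Each has $2^{O(1/\eta)}$ variables in $[-1,1]$. Even a grid search over \eqref{eq:lmi1} maximizes $\lambda$ within $\eta/4$ in $2^{2^{O(1/\eta)}}$ operations. We obtain feasible values $\hat\lambda^i\in[\lambda^i_r-\eta/4,\lambda^i_r]$. By \eqref{eq:sandwich}, the certified margin $\hat\nu=\min_i\hat\lambda^i-\varepsilon$ satisfies
\begin{equation}\label{eq:cert}
\nu-\tfrac34\eta\le\hat\nu\le\nu .
\end{equation}

(b) For each agent choose a grid of $R$-bounded designs, fine enough that rounding to the grid moves every law by at most $\eta/4$. Its size is bounded by a number $n_g$ that depends only on $R$ and $\eta$. By \eqref{eq:defect} and \eqref{eq:nu}, rounding all agents at once changes $\nu$ by at most $\eta/4$. In view of \eqref{eq:cert}, a grid design that maximizes $\min_i\hat\lambda^i$ has $\hat\nu\ge\nu_R^*-\eta$.

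The score $\hat\lambda^i$ depends only on the designs in the ball $\mathcal B_i=\{j:\operatorname{dist}(i,j)<r\}$. It can therefore be tabulated at constant cost per agent. A tree decomposition of width at most $5\tw+4$ can be found in time $2^{O(\tw)}N$ \cite{bodlaender}. Replace each bag $X$ by $X'=\bigcup_{i\in X}\mathcal B_i$. Then $j\in X'$ exactly when $X$ meets the connected set $\mathcal B_j$, so the enlarged bags containing $j$ still form a subtree. Attach $\hat\lambda^i$ to one bag $X$ containing $i$. All its arguments then lie in $X'$.

Root the tree and process it from the leaves. For each bag and each assignment of grid designs to $X'$, store the best attainable minimum of the scores attached to that bag and its descendants. By the subtree property, different branches share only variables in $X'$. The stored value is thus the minimum of the bag's own scores and, for each child, the best value of a compatible assignment. Since $X'$ has at most $5(\tw+1)N_r$ elements, each tree edge and each attached score costs $n_g^{O((\tw+1)N_r)}$ operations. Backtracking from the root gives an optimal grid design.

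Finally, a stable design has a margin $\nu>0$ by Lemma~\ref{lem:nu}. It suffices to take $R$ large enough to include that design, and $\eta<\nu$. \done

\subsubsection*{Optimality of the Bounds:}

The ETH states that, for some $s>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{sn})$. By sparsification, it also excludes time subexponential in the number of clauses \cite{ipz}.

\begin{theorem}\label{th:hard}
There are constants $R,c_0,\nu_0,\sigma_0>0$ such that the following hold for $R$-bounded networks with the standard ranges, under either trigger model.
\begin{enumerate}
\item[(a)] Given an $R$-bounded design, it is NP-hard to distinguish $\nu=0$ from $\nu\ge c_0/\log N$, already for scalar agents, $\kappa=1$ and zero thresholds. Under the ETH, no algorithm computes $\nu$ within $\eta$ in time $2^{2^{o(1/\eta)}}N^{O(1)}$.
\item[(b)] Let $\bar\sigma_i=\sigma_0$. It is NP-hard to distinguish the following cases: some $R$-bounded design with $\kappa=1$ and $H=I$ has margin at least $\nu_0$; or no design is exponentially stable, whatever its memory order, number of rules and size of gains. Under the ETH, this cannot be done in time $2^{o(\tw)}N^{O(1)}$.
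\end{enumerate}
\end{theorem}

\noindent\textbf{Proof of (a):} An \emph{averaging agent} is a scalar agent with $A=2g_i$ and $B=g_i$, where the gain $g_i$ ranges over an interval whose endpoints are the rules. It has $\tilde K=-2$, $Z=H=1$ and $\bar\sigma_i=0$. If it has $n_i\ge1$ predecessors, set $a_{ij}=1/(2n_i)$ for each of them and $b_i=1/2$. Otherwise set $b_i=1$. Let $\bar x_i$ be the mean state of its predecessors, or zero if there are none.

If all defects are at most $\bar\rho$, then in both trigger models
\begin{equation}\label{eq:avg}
|e_i(t)|\le2\bar\rho,\qquad |x_i(t)-g_i(t)\bar x_i(t-1)|\le(1+6|g_i(t)|)\bar\rho
\end{equation}
for some admissible $g_i(t)$. Conversely, $e=0$ and $x_i(t)=g_i(t)\bar x_i(t-1)$ define a solution.

There is $\varepsilon_0\in(0,1)$ for which the following is NP-hard \cite{berman}: given a graph of maximum degree three and a number $k$, distinguish a maximum cut of at least $k$ from one of at most $(1-\varepsilon_0)k$. Let the graph have $n_E\ge2$ edges and no isolated vertices. Every graph has a cut with half its edges, so we may assume $k\ge n_E/2$. Choose $h$ with $n_E\le2^h<2n_E$. Build the following loop of averaging agents.
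\begin{itemize}
\item Agent $0$ is the root of an outgoing binary tree of depth $h+1$, whose other nodes have gain one.
\item Each vertex $u$ has an agent with gain $g_u\in[-1,1]$, fed by its own leaf of that tree.
\item Each edge $uv$ has an agent with gain $1$ fed by $u$ and an agent with gain $-1$ fed by $v$. These two feed an edge agent with gain $g_{uv}\in[-1,1]$.
\item The edge agents, padded with agents of gain zero without predecessors, are the leaves of an incoming binary tree of depth $h$. Its top node is agent $0$, with gain $2^h/k\le4$. Its other inner nodes have gain one.
\end{itemize}
The degree is at most four and $N=\Theta(n_E)$. The loop has length $T_0=2h+4$. Applying \eqref{eq:avg} around it gives
\[
\Big|x_0(t)-\frac1k\sum_{uv}g_{uv}\,\frac{g_u-g_v}{2}\;x_0(t-T_0)\Big|\le28T_0\bar\rho .
\]
All vertex agents lie in one layer, so all the $g_u$ in this sum are evaluated at the same time. By convexity, the largest absolute value of the sum over admissible gains is the maximum cut.

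If the maximum cut is at least $k$, constant gains make the coefficient of $x_0(t-T_0)$ equal to one. There is then a nonzero equilibrium, so $\nu=0$. If it is at most $(1-\varepsilon_0)k$, every bounded signal has $\|x_0\|\le28T_0\bar\rho/\varepsilon_0$. By \eqref{eq:avg}, $\|\xi\|\le35T_0\bar\rho/\varepsilon_0$, so $\nu\ge\varepsilon_0/(35T_0)\ge c_0/\log N$.

With $\eta=c_0/(3\log N)$, an algorithm with the running time in (a) would separate the two cases in time $2^{N^{o(1)}}$. Since $N$ is polynomial in the size of the original 3-SAT instance, this contradicts the ETH. \done

\noindent\textbf{Proof of (b):} Satisfiability is NP-complete when each clause has three distinct variables and each variable occurs in at most four clauses \cite{tovey}. The reduction from 3-SAT has linear size. Given such a formula, color its variables greedily with nine colors so that variables in a common clause differ. Label the standard basis of $\mathbb R^{19}$ by $0$ and by the pairs (color, sign). This assigns a basis vector $\chi_\ell$ to each literal $\ell$ and leaves one vector $\chi_0$. For a clause $C$, put $\chi_C=\sum_{\ell\in C}\chi_\ell$.

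Each variable $X$ has an agent with two scalar inputs $u_X,u_{\neg X}$ and the six rules
\begin{equation}\label{eq:var}
x^+=\pm\chi_0\big(15\chi_0^\top x+u_X+u_{\neg X}\big),\qquad x^+=\pm\chi_\ell u_\ell\quad(\ell\in\{X,\neg X\}).
\end{equation}
Each clause $C$ has an agent with an input $u_C$, a second unused input, and the four rules
\begin{equation}\label{eq:clause}
x^+=\pm\chi_C\big(5\chi_C^\top x+u_C\big),\qquad x^+=\pm\chi_0u_C .
\end{equation}
Join each clause to its variables with weight $1/5$ in both directions, and set $b_i=1-\deg(i)/5$. Then $\delta_i=\hat x_i-\frac15\sum_{j\sim i}\hat x_j$.

\emph{A stable design gives a satisfying assignment.} Freeze the controller memberships, and take $\sigma_i=0$ and $e=0$, which both trigger models allow. Let $k_\ell$ and $k_C$ be the rows of gains by which $u_\ell$ and $u_C$ depend on the \emph{current} value of $\delta$.

An agent that puts equal weights on a $\pm$ pair of rules has next state zero. If one agent uses a single rule and all others do this, then $\bx^+=(J\pm\Phi)\bx$. Here $J$ shifts the memory, and $\Phi$ has rank at most one, with range in the newest block. For any sequence $\Phi_1,\dots,\Phi_T$ of such matrices,
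\[
\Phi_T\cdots\Phi_1=2^{-T}\sum_{s\in\{\pm1\}^T}s_1\cdots s_T\,(J+s_T\Phi_T)\cdots(J+s_1\Phi_1).
\]
By stability, these products decay exponentially. Hence each $\Phi$, and each product of two of them, has spectral radius below one.

These matrices have rank at most one, so their spectral radii are the absolute values of their traces. Their ranges lie in the newest block, so the gains on past samples do not enter the traces. The first rule of \eqref{eq:var}, the first rule of \eqref{eq:clause}, and the product of the two second rules for $\ell\in C$ give, respectively,
\[
|15+(k_X+k_{\neg X})\chi_0|<1,\qquad |15+k_C\chi_C|<1,\qquad \tfrac1{25}|k_\ell\chi_0|\,|k_C\chi_\ell|<1 .
\]
By the first inequality, each variable has a literal with $|k_\ell\chi_0|>7$. Declare one such literal false. By the second, each clause has a literal with $|k_C\chi_\ell|>14/3$. Since $7\cdot14/3>25$, the third shows that this literal is true.

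\emph{A satisfying assignment gives a margin.} Take $\kappa=1$ and $Z_i=H=I$. At a variable agent, set $u_\ell=-15\chi_0^\top\delta$ for its false literal and set the other input to zero. At a clause agent, choose a true literal $\ell\in C$ and set $u_C=-15\chi_\ell^\top\delta$. For $e=0$ and arbitrary memberships, the state evolves as follows.
\begin{itemize}
\item From time $1$ on, each variable state lies in the span of $\chi_0$ and the vector of its false literal. Each clause state lies in the span of $\chi_C$ and $\chi_0$.
\item By the coloring, no neighbor of a clause then has a component along its chosen $\chi_\ell$. Hence $u_C=-5\chi_C^\top x$. So the $\chi_C$ component vanishes from time $2$ on, and the whole clause state from time $3$ on.
\item From then on, the first rule in \eqref{eq:var} returns zero. The $\chi_0$ component of a variable state vanishes from time $4$ on, and the whole state from time $5$ on.
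\end{itemize}
Thus every product of five closed-loop matrices is zero. Their absolute row sums are bounded by an absolute constant.

Now let a bounded signal have defects at most $\bar\rho$. Unrolling five steps gives $\|x\|\le C_1(\bar\rho+\|e\|)$. Both trigger models give $\|e\|\le2\bar\rho+C_2\sigma_0\|\xi\|$. Hence $\|\xi\|\le C_3(\bar\rho+\sigma_0\|\xi\|)$, with absolute constants $C_1,C_2,C_3$. Taking $\sigma_0=\nu_0=1/(2C_3)$ yields $\nu\ge\nu_0$.

The number $N$ is linear in the size of the formula and $\tw<N$, which gives the ETH statement. \done

\begin{note}
The order $1/r$ in \eqref{eq:sandwich} is optimal, with no complexity assumption. A directed chain of $2r+1$ averaging agents with gain one has $\nu\ge1/(14r+7)$ by \eqref{eq:avg}. The signal $x=1$, $e=0$ has zero defect on the window of the middle agent, so $\lambda_r\le\varepsilon$. The same window occurs in a long directed ring of these agents, for which $\nu=0$.
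\end{note}

\section{Example Studies}

The following examples are verified by hand, and no simulation is used. In each of them Theorem~\ref{th:lmi} accepts a design, while the LMIs of \cite{kong} are infeasible for every memory order.

\medskip\noindent\textbf{Example 1 (no quadratic Lyapunov function).} Let $A^i_l=\operatorname{diag}\{C_l,g^i_l\}$ and $B^i_l=[0\ 0\ 1]^\top$ for $l=1,2$, with arbitrary $g^i_l\in[1,1.4]$. The matrices
\[
C_1=\frac34\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad C_2=\frac34\begin{bmatrix}0&1\\0&-1\end{bmatrix}
\]
are a scaled version of the pair of Ando and Shih \cite{ando}. Take any graph with $\sum_ja_{ij}\le1/4$ and $b_i=1-\sum_ja_{ij}$. Use (T1) with the standard ranges and $\bar\sigma_i=1/20$.

Choose $\kappa=1$, $Z_i=H=I$, $\tilde K^i=[0\ 0\ {-1.2}]$ and $r=2$. Let $\xi\in Q_{ik}$ have defects at most $\bar\rho$ on $W_i$. There $|\delta_j|\le2.5\sqrt3$, so $|e_j|\le\bar\rho+0.22$. The entry $k$ is an error entry, one of the first two state entries, or the third. In these cases, respectively,
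\[
1\le\bar\rho+0.22,\qquad 1\le0.75+\bar\rho,\qquad 1\le0.2+0.3+1.5(\bar\rho+0.22)+\bar\rho .
\]
By \eqref{eq:dual}, $\lambda_2\ge0.068$ for every net. Hence $\nu\ge0.068$ for every $N$ and every such graph.

Suppose that \eqref{eq:diss} held for some $\kappa$, $H$ and design. Let $U(p)$ be the minimum of $V(\bx)$ when the first two entries of the current state of agent $1$ equal $p$. Then $U$ is a positive definite quadratic form. Taking $\be=0$ gives $U(C_lp)<U(p)$ for $p\ne0$. By the parallelogram law,
\[
\tfrac98\big(U(1,0)+U(0,1)\big)=\tfrac9{16}\big(U(1,1)+U(1,-1)\big)<U(1,0)+U(0,1),
\]
a contradiction.

\medskip\noindent\textbf{Example 2 (memory is necessary).} Take two scalar agents $x_i^+=2x_i+u_i$ with $a_{12}=a_{21}=b_i=1/2$. Use (T1) with the standard ranges and $H=[0\ \cdots\ 0\ 1]$.

For $\kappa=1$, freeze the controller memberships and take $e=0$, so that $u_i=-k_i\delta_i$. With $s=k_1+k_2$, the eigenvalues are
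\[
2-\tfrac s2\pm\tfrac14\sqrt{s^2+3(k_1-k_2)^2}.
\]
The larger is below $1$ only if $s>4$, and the smaller is above $-1$ only if $s<4$. So no memoryless design is stable. For $\kappa\ge2$, Note~\ref{note:kernel} excludes the LMIs of \cite{kong}.

However, $u_i(t)=-2\delta_i(t)-\frac12\delta_i(t-1)$ gives the characteristic polynomial $(z-\frac12)^2(z^2+z+\frac34)$, whose roots lie in the open unit disk. With $Z_i=1$, the margin is positive at zero threshold. It stays positive for small thresholds, since it is continuous in the laws.

\medskip\noindent\textbf{Example 3 (the hold-or-send logic matters).} Let $x_i^+=x_i+B_i(t)u_i$ with $B_i(t)\in[1,3/2]$. Let $\sigma_i\equiv1$, $\sum_ja_{ij}\le\bar a$ and $b_i=1-\sum_ja_{ij}$. Write $\delta=M\hat x$. At $\bx=0$, inequality \eqref{eq:diss} would make $M\otimes I$ a strict contraction for the form $\sum_i|S_i\tilde e_i|^2$. This is impossible for every $\kappa$ and $H$, because $M$ has unit diagonal and hence spectral radius at least one.

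Now use (T2) with $\kappa=1$, $Z_i=H=1$ and $u_i=-\delta_i/3$. Consider first an isolated agent. After one step, $x=s\hat x$ with $s\in[0,2]$. The next state is $(s-g)\hat x$ with $g\in[1/3,1/2]$. Put $U=|\hat x|+|x|/2\le2|\hat x|$, and assume $\hat x\ne0$, since otherwise the agent stays at rest.

A hold requires $s\ge g$ and lowers $U$ by at least $|\hat x|/6$. A send requires $s\le g$ and leaves $U$ at most $\frac34$ of the old $|\hat x|$. So $U$ contracts by a factor of at most $11/12$ at each step, and the isolated agent has a margin $\nu_1>0$. Coupling changes each defect by at most $2\bar a\|\xi\|$. Every network with $\bar a\le\nu_1/4$ therefore has margin at least $\nu_1/2$. A single pair $(r,\varepsilon)$ certifies all of them.

\section{Conclusions}

When memberships and thresholds vary freely in given polytopes, exponential stability of IT2 fuzzy heterogeneous MASs under event-triggered memory control is characterized by local LMIs. They accept every design of \cite{kong} and strictly more. For bounded degree, bounded data and fixed accuracy, analysis costs $O(N)$ operations, and so does near-optimal synthesis on graphs of bounded treewidth.

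The constants are large, and the synthesis includes a finite search over local gains. Theorem~\ref{th:hard} shows that, under the ETH, the worst-case orders of growth in accuracy (for analysis) and in treewidth (for synthesis) cannot be improved. Exact conditions for one prescribed state-dependent membership function, and efficient implementations, remain to be developed.

\begin{thebibliography}{99}
\bibitem{lam} Lam HK, Seneviratne LD. Stability analysis of interval type-2 fuzzy-model-based control systems. IEEE Trans Syst Man Cybern B 2008;38:617--28.
\bibitem{tabuada} Tabuada P. Event-triggered real-time scheduling of stabilizing control tasks. IEEE Trans Autom Control 2007;52:1680--5.
\bibitem{girard} Girard A. Dynamic triggering mechanisms for event-triggered control. IEEE Trans Autom Control 2015;60:1992--7.
\bibitem{heemels} Heemels WPMH, Donkers MCF, Teel AR. Periodic event-triggered control for linear systems. IEEE Trans Autom Control 2013;58:847--61.
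\bibitem{ebihara} Ebihara Y, Peaucelle D, Arzelier D. Periodically time-varying memory state-feedback controller synthesis for discrete-time linear systems. Automatica 2011;47:14--25.
\bibitem{chen} Chen M, Yan H, Zhang H, et al. Dynamic event-triggered asynchronous control for nonlinear multiagent systems based on T-S fuzzy models. IEEE Trans Fuzzy Syst 2021;29:2580--92.
\bibitem{wang} Wang Y, Yan H, Zhang H, et al. Interval type-2 fuzzy control for HMM-based multiagent systems via dynamic event-triggered scheme. IEEE Trans Fuzzy Syst 2022;30:3063--73.
\bibitem{kong} Kong S. Event-triggered memory control for interval type-2 fuzzy heterogeneous multi-agent systems. arXiv:2412.07471, 2024.
\bibitem{gul} G\"ul KM, Sars{\i}lmaz SB. Robust cooperative output regulation of discrete-time heterogeneous multi-agent systems. arXiv:2603.07783, 2026.
\bibitem{lima} Alves Lima T, Della Rossa M, Girard A. Feedback stabilization of switched systems under arbitrary switching: a convex characterization. arXiv:2506.03759, 2025.
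\bibitem{motee} Motee N, Sun Q. Localized stability certificates for spatially distributed systems. In: Proc. IEEE Conference on Decision and Control, 2016.
\bibitem{noroozi} Noroozi N, Mironchenko A, Wirth FR. A relaxed small-gain theorem for infinite networks. arXiv:2011.10876, 2020.
\bibitem{lindner} Lindner M, Seidel M. An affirmative answer to a core issue on limit operators. J Funct Anal 2014;267:901--17.
\bibitem{chandler} Chandler-Wilde SN, Chonchaiya R, Lindner M. Convergent spectral inclusion sets for banded matrices. arXiv:2306.11138, 2023.
\bibitem{shin} Shin CE, Sun Q. Stability of localized operators. J Funct Anal 2009;256:2417--39.
\bibitem{bienstock} Bienstock D, Mu\~noz G. LP formulations for polynomial optimization problems. SIAM J Optim 2018;28:1121--50.
\bibitem{blondel} Blondel V, Tsitsiklis JN. NP-hardness of some linear control design problems. SIAM J Control Optim 1997;35:2118--27.
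\bibitem{poljak} Poljak S, Rohn J. Checking robust nonsingularity is NP-hard. Math Control Signals Syst 1993;6:1--9.
\bibitem{bodlaender} Bodlaender HL, Drange PG, Dregi MS, et al. A $c^kn$ 5-approximation algorithm for treewidth. SIAM J Comput 2016;45:317--78.
\bibitem{ipz} Impagliazzo R, Paturi R, Zane F. Which problems have strongly exponential complexity? J Comput Syst Sci 2001;63:512--30.
\bibitem{berman} Berman P, Karpinski M. On some tighter inapproximability results. In: Proc. ICALP, LNCS 1644, 1999:200--9.
\bibitem{tovey} Tovey CA. A simplified NP-complete satisfiability problem. Discrete Appl Math 1984;8:85--9.
\bibitem{ando} Ando T, Shih MH. Simultaneous contractibility. SIAM J Matrix Anal Appl 1998;19:487--98.
\end{thebibliography}

\end{document}
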